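# The Price of Passing a Backtest Against an Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecaster is commonly audited by recording the predicted CDF at each realized outcome and testing whether these values look independent and uniform. We study such backtests when an adversary chooses the data. We ask for forecasts that (1) pass a prescribed backtest with certainty and (2) lose as little accuracy as possible against a baseline model, as measured by the continuous ranked probability score. For every closed backtest, we determine the smallest achievable regret within a factor of four. The upper bound comes from an explicit deterministic recalibration algorithm. The lower bound holds even for randomized forecasters who know the true distribution. As consequences, any test of size 5% can be passed surely with total regret below 0.026, and coverage can be made exact at all quantile levels at once with regret $\ln T+4$, which is optimal up to a constant factor. Keeping coverage counts within $D$ of their targets on every time window costs $\Theta(T/D^2)$, for $D$ between the orders $\log T$ and $\sqrt T$.

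## 1 Introduction

Banks, weather services and epidemiologists issue predictive distributions, and their work is checked in much the same way. An auditor evaluates each predicted CDF at the outcome that occurred. The result is called the probability integral transform (PIT). Correct continuous forecasts have independent uniform PITs [1], so the auditor tests for uniformity, for serial dependence, or for clusters of extreme values [2, 3]. We call any such procedure a *backtest*.

Some validity requirements can be met with no assumption on the data. Deshpande, Marx and Kuleshov [4] propose to calibrate a baseline regression model by reassigning the probability levels of its CDF. They analyze the loss in accuracy by splitting the continuous ranked probability score (CRPS) into one squared error per threshold. Later work controls the long-run coverage of several quantiles with sublinear regret [5, 6].

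These results concern averages that tend to zero. An auditor may ask for something else: independence, a bound on every time window, or exactly the right number of exceedances. This leaves a general question. *Which backtests can be passed on arbitrary data without giving up accuracy, and what does each one cost?*

We answer it using the two ingredients of [4], reassignment of levels and the threshold decomposition of the CRPS. The new step is to reassign all levels jointly. Each possible PIT value receives a charge, which measures how hard the test will be to pass after that value occurs. A one-pass geometric construction then produces a CDF for which regret plus charge is small at every outcome.

**Contributions.** First, we define the price of a backtest and characterize it within a factor of four by a quantity that involves neither data nor forecasts (Theorem 1). Second, we give a deterministic algorithm attaining the upper bound. It can force any almost-sure property of independent uniform variables onto its PITs with arbitrarily small total regret (Theorem 2). Third, we find the optimal trade-offs between regret and coverage at all levels, both at a fixed horizon and on all windows, and attain them in polynomial time (Theorems 3 and 4). For comparison, the general framework of [5] gives coverage counts within $O(\sqrt T)$ of their targets and regret $O(\sqrt T)$. We obtain $1/2$ and $\ln T+4$.

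## 2 Background

Outcomes lie in $(0,1)$. For an interval of length $B$, every regret below is multiplied by $B$. All algorithms and strategies are assumed measurable.

**Online forecasting.** A forecast is a distribution on $[0,1]$. We identify it with its CDF on $(0,1)$, which can be any nondecreasing right-continuous function with values in $[0,1]$. The CRPS is

$$\ell(y,G)=\int_0^1\big(G(z)-\mathbb I\{y\le z\}\big)^2\,dz .$$

Expanding the square at each threshold gives two identities. For forecasts $F,G,P$ and $y\in[0,1]$,

$$\mathbb E_{Y\sim P}\,[\ell(Y,G)-\ell(Y,F)]=\|G-P\|_2^2-\|F-P\|_2^2, \tag{1}$$

$$\ell(y,G)=\ell(0,G)-y+2\int_0^y G(z)\,dz. \tag{2}$$

**Backtesting.** The PIT of a forecast $G_t$ at an outcome $y_t$ is $u_t=G_t(y_t)$. It determines coverage at all levels, since $y_t$ lies strictly below the predicted $\alpha$-quantile exactly when $u_t<\alpha$.

For laws $\mu,\nu$ on $[0,1]$, let $\|\mu-\nu\|_\infty$ be the largest gap between their CDFs. The distance from the uniform law is

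$$d(\nu)=\sup_{\alpha\in[0,1]}|\nu([0,\alpha])-\alpha|.$$

For a finite multiset $S$ with empirical law $\nu_S$, put $\operatorname{disc}(S)=|S|\,d(\nu_S)$. Thus $\operatorname{disc}(u_{1:T})$ is the largest error, over all $\alpha$, in the number of outcomes below the predicted $\alpha$-quantile. It is always at least $1/2$. For correct continuous forecasts it is typically of order $\sqrt T$.

## 3 Online backtested regression

We use the recalibration protocol of [4]. Round $t$ has three steps.

1. Nature presents a baseline forecast $F_t$, which may depend on features and on the past.
2. The algorithm announces a forecast $G_t$.
3. Nature chooses $y_t\in(0,1)$, possibly after seeing $G_t$, and $u_t=G_t(y_t)$ is recorded.

The cumulative regret is $\mathrm{Reg}_t=\sum_{s\le t}[\ell(y_s,G_s)-\ell(y_s,F_s)]$.

**Definition 1.** A *backtest* is a nonempty set $A\subseteq[0,1]^T$ of accepted PIT sequences. An algorithm *passes* $A$ if $u_{1:T}\in A$ against every strategy of Nature (almost surely, if there is randomization). The *price* of $A$ is the infimum, over deterministic algorithms that pass $A$, of the worst-case value of $\mathrm{Reg}_T$.

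Every backtest can be passed, because a CDF that is constant on $(0,1)$ fixes the PIT in advance. Such forecasts ignore the baseline and can have linear regret. The price measures how much of this loss is unavoidable.

We will compare it with the effort needed to steer a uniform random sequence into $A$.

**Definition 2.** For a finitely supported law $Q$ on $[0,1]^T$, let $Q_t$ be the conditional law of the $t$-th coordinate given the earlier ones. The *steering costs* of $Q$ and of $A$ are

$$c(Q)=\mathbb E_Q\sum_{t=1}^T d(Q_t)^2,\qquad \mathcal C(A)=\inf\{c(Q):Q\text{ is finitely supported in }A\}.$$

Steering cost is not determined by volume. The set $[0,1/2]^T$ has positive volume and cost at least $T/4$. Section 5.3 gives a finite set of cost $O(\log T)$.

## 4 Algorithms for passing backtests

Algorithm 1 works with integrated CDFs. These are convex functions, and their slopes are probability levels. The algorithm draws one line for each permitted level and takes the upper envelope.

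> **Algorithm 1: Tangent recalibration**
>
> **Require:** a plan (Section 4.1). In each round $t$:
>
> 1. Obtain from the plan distinct levels $a_1,\dots,a_k$ and charges $W(a_i)$. Sort them so that $W(a_1)\le\dots\le W(a_k)$.
> 2. Observe $F_t$ and set $\Phi(z)=\int_0^zF_t$.
> 3. For $i=1,\dots,k$, let $L_i$ be the highest line of slope $a_i$ that lies nowhere above
> $$H_i=\max\{\Phi-W(a_i)/2,\ L_1,\dots,L_{i-1}\}\quad\text{on }[0,1].$$
> 4. Output the right derivative $G_t$ of $\Gamma=\max_iL_i$.
> 5. Observe $y_t$ and report $u_t=G_t(y_t)$ to the plan.

### 4.1 Plans

A *plan* is a rule that supplies, before round $t$, a finitely supported law $\nu_t$ on $[0,1]$ and a function $W_t$ that is finite on its support. The support gives the permitted levels and $W_t$ gives their charges. The probabilities in $\nu_t$ are used only in the analysis. In the next two subsections we fix one round and drop the index $t$.

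### 4.2 Tangent recalibration produces valid forecasts

Since $\Gamma$ is convex with slopes among the $a_i$, the output $G$ is a forecast and its PIT is always a permitted level. The envelope also satisfies two opposing inequalities.

**Lemma 1 (Envelope).**

(a) For every $y\in(0,1)$, we have $\Gamma(y)\le\Phi(y)-W(G(y))/2$.

(b) For every $i$ there is $z_i\in[0,1]$ with $\Gamma(z_i)=L_i(z_i)\ge\Phi(z_i)-W(a_i)/2$.

*Proof.* (a) Suppose $G(y)=a_i$. The slopes are distinct, so at points $z$ slightly to the right of $y$ the line $L_i$ is strictly above all the others. Since $L_i\le H_i$, this forces $L_i(z)\le\Phi(z)-W(a_i)/2$. Let $z\downarrow y$.

(b) Let $z_i$ be a point where $L_i$ touches $H_i$. Then $L_i(z_i)\ge\Phi(z_i)-W(a_i)/2$, and $L_i(z_i)\ge L_j(z_i)$ for $j<i$. For $j>i$ we have $W(a_j)\ge W(a_i)$, so induction on $j$ gives $L_j(z_i)\le H_j(z_i)\le L_i(z_i)$. Hence $\Gamma(z_i)=L_i(z_i)$. ∎

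### 4.3 Tangent recalibration produces forecasts with low regret

The next lemma says that the adversary can do no better than a PIT drawn at random from $\nu$, up to the term $d(\nu)^2$.

**Lemma 2 (One round).** For every $y\in(0,1)$,

$$\ell(y,G)-\ell(y,F)+W(G(y))\ \le\ d(\nu)^2+\int W\,d\nu .$$

*Proof.* Write $\Delta(y)=\ell(y,G)-\ell(y,F)$. By (2), $\Delta=2(\Gamma-\Phi)+\kappa$ on $[0,1]$ for a constant $\kappa$. Lemma 1 therefore gives

$$\Delta(y)+W(G(y))\le\kappa\le\Delta(z_i)+W(a_i)\qquad\text{for all }y\in(0,1)\text{ and all }i.$$

Let $P$ be the distribution that puts mass $\nu(\{a_i\})$ at $z_i$ for each $i$. Averaging the right side and using (1),

$$\kappa\le\|G-P\|_2^2+\int W\,d\nu .$$

Fix $z\in(0,1)$ and put $g=G(z)$. The line $L_i$ supports the convex function $\Gamma$ at $z_i$. So $z_i\le z$ implies $a_i\le g$, and $z_i>z$ implies $a_i\ge g$. Therefore

$$\nu([0,g))\le P(z)\le\nu([0,g]).$$

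Both ends are within $d(\nu)$ of $g$. Thus $|G(z)-P(z)|\le d(\nu)$ at every threshold, and integrating finishes the proof. ∎

### 4.4 Tangent recalibration is optimal within a factor of four

For $W:[0,1]\to[0,\infty]$, denote the best bound available from Lemma 2 by

$$\mathcal BW=\inf\Big\{d(\nu)^2+\int W\,d\nu:\ \nu\text{ finitely supported}\Big\}.$$

**Lemma 3 (One-round converse).** Suppose that $\{W<\infty\}$ is finite and nonempty. There is a continuous CDF $F$, strictly increasing from $0$ to $1$ on $[0,1]$, such that every forecast $G$ satisfies

$$\mathbb E_{y\sim F}\big[\ell(y,G)-\ell(y,F)+\tfrac14W(G(y))\big]\ge\tfrac14\mathcal BW .$$

*Proof (sketch; see Appendix A.2 for the full proof).* Duality identifies the levels at which the forecaster most needs to distort the law of the PIT. Nature makes $F$ rise slowly near those levels, so that a distortion there affects many thresholds. An inverse-square profile penalizes distortions of every size. ∎

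The one-round bounds combine into our main result.

**Theorem 1.** Every closed backtest $A\subseteq[0,1]^T$ satisfies

$$\tfrac14\,\mathcal C(A)\ \le\ \operatorname{price}(A)\ \le\ \mathcal C(A).$$

More precisely:

(a) For each finitely supported $Q$ on $A$, there is a plan with which Algorithm 1 passes $A$ and has $\mathrm{Reg}_t\le c(Q)$ for all $t\le T$.

(b) For each $\eta>0$, Nature has a strategy that draws every $y_t$ from the announced $F_t$ and forces $\mathbb E\,\mathrm{Reg}_T\ge\mathcal C(A)/4-\eta$ on every algorithm that passes $A$, including randomized ones.

*Proof.* (a) Given the realized $u_{1:t-1}$, let $\nu_t$ be the conditional law $Q_t$. Let $W_t(a)$ be the conditional expectation under $Q$ of $\sum_{s>t}d(Q_s)^2$, given the prefix $(u_{1:t-1},a)$. Each $u_t$ lies in the support of $\nu_t$. So the realized prefix always has positive probability under $Q$, and $u_{1:T}\in A$. Lemma 2 reads

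$$\ell(y_t,G_t)-\ell(y_t,F_t)+W_t(u_t)\le W_{t-1}(u_{t-1}),$$

where the right side is $c(Q)$ for $t=1$. Sum over rounds and use $W_t\ge0$.

(b) This follows by iterating Lemma 3, as shown in Appendix A.3. ∎

In particular, a sequence of closed backtests $A_T$ can be passed with sublinear regret if and only if $\mathcal C(A_T)=o(T)$.

## 5 Applications

Proofs for this section are in Appendix B.

### 5.1 Choice of plan

A convenient way to build a plan is to track a score $M_t\ge0$ that must stay below one, such as a conditional probability of failure. Put $\phi(x)=-\ln(1-x)$ for $x<1$ and $\phi(x)=\infty$ otherwise.

**Lemma 4 (Plans from supermartingales).** Let $M_0\in[0,1)$ and $\eta>0$. Suppose that before each round we are given a law $\mu_t$ on $[0,1]$ and a Borel function $b_t\ge0$ with $\int b_t\,d\mu_t\le M_{t-1}$. After the round, set $M_t=b_t(u_t)$. Then there is a plan that keeps $M_t<1$ for all $t$, with the following regret.

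(a) If every $\mu_t$ is uniform on $[0,1]$, then $\mathrm{Reg}_t\le\frac12\phi(M_0)+\eta$.

(b) If every $\mu_t$ is finitely supported, then $\mathrm{Reg}_t\le\phi(M_0)+2\sum_{s\le t}d(\mu_s)^2$.

### 5.2 Statistical tests

Our first application allows an infinite horizon. Finite horizons are a special case.

**Theorem 2.** Let $A\subseteq[0,1]^{\mathbb N}$ be a Borel set that an independent uniform sequence belongs to with probability $\pi>0$. For every $\eta>0$ there is a deterministic algorithm such that, against every adversary,

$$(u_1,u_2,\dots)\in A\qquad\text{and}\qquad\sup_t\mathrm{Reg}_t\le\tfrac12\ln(1/\pi)+\eta .$$

For $\pi=0.95$ and small $\eta$, the bound is below $0.026$. For $\pi=1$, the PITs can be made to obey any countable list of almost-sure laws, such as equidistribution of blocks of every length and the law of the iterated logarithm, with total regret at most $\eta$.

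### 5.3 Exact coverage at all levels

We can also meet requirements that correct forecasts almost never meet.

**Theorem 3.** For a known horizon $T$, there is a deterministic algorithm with $\mathrm{Reg}_T\le\ln T+4$ whose PITs are always a permutation of

$$\frac1{2T},\ \frac3{2T},\ \dots,\ \frac{2T-1}{2T}.$$

More generally, for $\frac12\le D\le\frac14\sqrt T$, the backtest $\{\operatorname{disc}(u_{1:T})\le D\}$ has price $\Theta(\ln(T/D^2))$.

Under the first guarantee, for every $\alpha$ the number of outcomes below the predicted $\alpha$-quantile is an integer nearest to $\alpha T$. The predicted quantiles never cross, because they come from one CDF.

### 5.4 Coverage on every window

An auditor who may inspect any period makes the problem much more expensive.

**Theorem 4.** For $4\log_2(6T)\le D\le\frac14\sqrt T$, the backtest

$$\{\operatorname{disc}(u_{s:t})\le D\ \text{ for all }1\le s\le t\le T\}$$

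has price $\Theta(T/D^2)$.

For example, coverage error and regret can both be $O(T^{1/3})$, and they cannot both be $o(T^{1/3})$. The lower limit on $D$ has the right order. By Schmidt's theorem [7], every sequence of $T$ points has a prefix with discrepancy $\Omega(\log T)$. So the smallest possible order of error is still compatible with sublinear regret.

The constants in Theorems 3 and 4 are absolute. The algorithms use polynomially many real operations when the baselines are step functions, such as ensemble forecasts (Appendix C.1).

### 5.5 Coverage within groups

Suppose each round belongs to some of $N$ possibly overlapping groups. Nature chooses the memberships adaptively and reveals them with $F_t$.

**Theorem 5.** There is a deterministic algorithm with $\sup_t\mathrm{Reg}_t\le0.35$ such that, for every group and every $n$, the first $n$ PITs in that group have discrepancy at most $\sqrt{\frac n2\ln(4Nn(n+1))}$.

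## 6 Discussion

**Adversarial coverage methods.** Table 1 compares our guarantees with the nearest ones. Coverage errors are counts, and regrets are cumulative.

*Table 1: Coverage and regret on adversarial data.*

| Method | Levels | Coverage error | Regret |
|---|---|---|---|
| Gibbs and Candès [8] | one | $O(1)$ | no CRPS guarantee |
| Ding et al. [6] | finite set | sublinear | sublinear (quantile loss) |
| Marx et al. [5] | finite set, smoothed | $O(\sqrt T)$ | $O(\sqrt T)$ |
| Theorem 3 | all | $1/2$ | $\Theta(\log T)$ |
| Theorem 4 | all, on every window | $D$ | $\Theta(T/D^2)$ |

Our comparator is a single baseline, but it can combine other models. The aggregating algorithm has CRPS regret at most $\frac12\ln N$ against the best of $N$ forecasters [9]. Using it as the baseline adds only this term.

**Discrete vs continuous forecasts.** Algorithm 1 outputs step functions. A deterministic algorithm needs atoms: if its distribution on $[0,1]$ has none, Nature can select any PIT in $(0,1)$. Our results do not depend on a favorable treatment of ties, however. If Nature cannot see the current forecast, a small random perturbation gives continuous CDFs with the same guarantees, with probability arbitrarily close to one (Appendix C.2).

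**What a backtest certifies.** A forecaster can make its PIT histogram perfect while its average score worsens by at most $O(\log T/T)$. A perfect histogram is therefore little evidence of skill, even when accuracy is also monitored. Individual forecasts may still be poor. In the last round of the exact algorithm, for instance, only one level remains, so the CDF is constant.

**Limitations.** We do not know whether the factor of four can be reduced. Plans for arbitrary backtests need not be computable. Our results concern bounded outcomes and the CRPS. They do not cover tests that condition on the value of the current forecast, such as the calibration notion of [4], where deterministic algorithms fail [10].

## 7 Previous work & conclusion

Foster and Vohra [11] showed that calibration is achievable on arbitrary sequences. Kuleshov and Ermon [12] added a regret guarantee against a baseline, and [4] posed the regression version on which we build. Sandroni [13] and Vovk and Shafer [14] showed that randomized forecasters can pass general tests that the truth passes. Defensive forecasting handles continuous betting strategies deterministically [15] and gives bounded regret for mixable losses [16]. These are the closest precedents for Theorems 2 and 5. Like [5], they start from a requirement that correct forecasts satisfy. Theorem 1 has no such hypothesis and comes with a converse.

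Online conformal prediction [8] has been extended to several non-crossing levels [6, 17, 18] and to overlapping groups [19]. Recent papers study the cost of enforcing coverage constraints on prediction sets [20, 21]. To our knowledge, none of these characterizes general backtests or obtains exact coverage at all levels with logarithmic regret.

Several of our tools are borrowed. Lemma 4 adapts Marton's combination of Pinsker's inequality with the chain rule for relative entropy [22], and keeping a martingale below one is the method of conditional expectations. Using a cost-to-go as a potential is standard in online learning [23]. Keeping the unused levels a uniformly random subset follows the online matching algorithm of Gupta et al. [24].

**Conclusion.** Up to a factor of four, the CRPS regret needed to pass a backtest against an adversary is the cost of steering a uniform sequence into its acceptance region. Questions about validity and accuracy on arbitrary data thus reduce to questions about sequences in $[0,1]$, and solving these gives optimal trade-offs for coverage at all levels.

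## Appendix A. Optimality of the recalibration procedure

**Notation.** For a backtest $A$, set $V_T=0$ on $A$ and $V_T=\infty$ elsewhere. For a history $h\in[0,1]^{t-1}$, set $V_{t-1}(h)=\mathcal B[V_t(h,\cdot)]$. A finitely supported law is a finite tree of conditional laws, so backward induction gives $V_0=\mathcal C(A)$.

### A.1 Finite support costs nothing

**Lemma 5.** Let $\nu$ be any law on $[0,1]$, and let $0\le W\le W'$ with $W'$ Borel. Then $\mathcal BW\le d(\nu)^2+\int W'd\nu$.

*Proof.* Assume the integral is finite. Partition $[0,1]$ into finitely many intervals of length at most $\eta$. In each interval of positive mass, move all the mass to a point where $W'$ is at most its conditional mean on that interval. The integral of $W'$ does not increase. No mass moves farther than $\eta$, so $d$ increases by at most $\eta$. Let $\eta\to0$. ∎

### A.2 Proving the one-round converse

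*Proof of Lemma 3.* Let $\Lambda=\{W<\infty\}$. On the simplex of laws on $\Lambda$, the function $d$ is the maximum of the affine functions

$$e_{a,+}(\nu)=\nu([0,a])-a,\qquad e_{a,-}(\nu)=a-\nu([0,a)),\qquad a\in\Lambda .$$

Let $\nu^*$ attain $\mathcal BW$ and put $s=d(\nu^*)$. Then $s>0$, because $\nu^*$ has an atom.

By the subgradient condition for a convex minimum, there is a convex combination $\bar e=\sum\omega_{a,\pm}e_{a,\pm}$ with $\bar e(\nu^*)=s$ such that $\nu^*$ minimizes $2s\bar e(\nu)+\int Wd\nu$ on the simplex. Hence

$$2s\,\bar e(\nu)-s^2+\int W\,d\nu\ \ge\ \mathcal BW\qquad\text{for every law }\nu\text{ on }\Lambda. \tag{3}$$

We now construct $F$. Draw $(a,\pm)$ according to $\omega$. Independently, draw $X$ with density $s/(2x^2)$ on $[s/2,\infty)$. Let $\rho$ be the density of $a\pm X$. Since $X$ is unbounded, $r=1-\int_0^1\rho$ is positive. Define

$$F^{-1}(v)=\int_0^v(\rho(w)+r)\,dw .$$

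This is a continuous, strictly increasing bijection of $[0,1]$.

Fix a forecast $G$ and put $R=G\circ F^{-1}$. If $y\sim F$, then $F(y)$ is uniform and $G(y)=R(F(y))$. Let $\nu$ be the law of $G(y)$. We may assume $\nu(\Lambda)=1$, since otherwise the expectation in the lemma is infinite. By (1) and a change of variables,

$$\mathbb E[\ell(y,G)-\ell(y,F)]=\|G-F\|_2^2\ge\int_0^1(R(v)-v)^2\rho(v)\,dv .$$

Suppose $0<x<e_{a,+}(\nu)$. Then $v=a+x$ lies in $(0,1)$ and $v<\nu([0,a])$. Since $R$ is nondecreasing, $R(v)\le a$. Likewise, if $0<x<e_{a,-}(\nu)$, then $v=a-x$ lies in $(0,1)$ and exceeds $\nu([0,a))$, so $R(v)\ge a$. In both cases $|R(v)-v|\ge x$. Integrating $x^2$ against the density $s/(2x^2)$ gives

$$\int_0^1(R(v)-v)^2\rho(v)\,dv\ \ge\ \sum\omega_{a,\pm}\,\frac s2\Big(e_{a,\pm}(\nu)-\frac s2\Big)_+\ \ge\ \frac{2s\,\bar e(\nu)-s^2}{4}.$$

Add $\frac14\int Wd\nu$ and apply (3). ∎

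### A.3 Proving the lower bound on the price

*Proof of Theorem 1(b).* **Finite backtests.** Suppose first that $A$ is finite. For an algorithm that passes $A$, the history is almost surely a prefix of a point of $A$. At such a history, Nature applies Lemma 3 to $W=V_t(u_{1:t-1},\cdot)$. It announces the resulting $F_t$ and draws $y_t\sim F_t$ with fresh randomness. Conditionally on the past and on $G_t$,

$$\mathbb E\big[\ell(y_t,G_t)-\ell(y_t,F_t)+\tfrac14V_t(u_{1:t})\big]\ge\tfrac14V_{t-1}(u_{1:t-1}).$$

Summing gives $\mathbb E\,\mathrm{Reg}_T\ge\mathcal C(A)/4$.

**Rounding.** Now let $A$ be closed. Let $A_n$ be its image under coordinatewise rounding $u\mapsto\lfloor nu\rfloor/n$. If the forecasts $G_t$ pass $A$, then the forecasts $\lfloor nG_t\rfloor/n$ pass the finite backtest $A_n$. Rounding changes each loss by at most $2/n$. So Nature's strategy for $A_n$, run on the rounded PITs, forces

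$$\mathbb E\,\mathrm{Reg}_T\ge\mathcal C(A_n)/4-2T/n .$$

It remains to prove $\liminf_n\mathcal C(A_n)\ge\mathcal C(A)$.

**Passing to the limit.** Let $V_t^n$ be the value functions of $A_n$, and put

$$\underline V_t(h)=\liminf_{n\to\infty,\ h'\to h}V_t^n(h').$$

This function is lower semicontinuous, hence Borel. We show $\underline V_t\ge V_t$ by backward induction. For $t=T$ this holds because $A$ is closed.

For the inductive step, suppose $\underline V_{t-1}(h)<\infty$. Choose $n_j\to\infty$, $h_j\to h$ and finitely supported laws $\nu_j$ with

$$d(\nu_j)^2+\int V_t^{n_j}(h_j,\cdot)\,d\nu_j\longrightarrow\underline V_{t-1}(h).$$

Along a subsequence, $\nu_j$ converges weakly to a law $\nu$. The CDFs converge at continuity points, so $d(\nu)\le\liminf d(\nu_j)$. Realize the $\nu_j$ by almost surely convergent random variables and apply Fatou's lemma. This gives

$$\underline V_{t-1}(h)\ge d(\nu)^2+\int\underline V_t(h,\cdot)\,d\nu .$$

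By the inductive hypothesis and Lemma 5, the right side is at least $V_{t-1}(h)$. The case $t=0$ is the required inequality. ∎

## Appendix B. Applications

We use the DKW inequality with Massart's constant [25]: the empirical law $\hat\mu$ of $m$ independent draws from $\mu$ satisfies $\Pr(\|\hat\mu-\mu\|_\infty>x)\le2e^{-2mx^2}$.

### B.1 Plans from supermartingales

*Proof of Lemma 4.* Suppose $M_{t-1}<1$. Then

$$Z=\int(1-b_t)_+\,d\mu_t\ge1-M_{t-1}>0 .$$

Let $\nu$ have density $(1-b_t)_+/Z$ with respect to $\mu_t$, and write $\mathrm{KL}=\mathrm{KL}(\nu\|\mu_t)$. Direct substitution gives

$$\mathrm{KL}+\int\phi(b_t)\,d\nu=-\ln Z\le\phi(M_{t-1}).$$

Pinsker's inequality gives $d(\nu)\le d(\mu_t)+\sqrt{\mathrm{KL}/2}$.

In case (a), $d(\nu)^2\le\mathrm{KL}/2$. Take $W_t=\frac12\phi(b_t)$. By Lemma 5 there is a finitely supported $\nu_t$ with

$$d(\nu_t)^2+\int W_t\,d\nu_t\le\tfrac12\phi(M_{t-1})+\eta2^{-t}.$$

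In case (b), $d(\nu)^2\le2d(\mu_t)^2+\mathrm{KL}$. Take $W_t=\phi(b_t)$ and $\nu_t=\nu$, so that

$$d(\nu_t)^2+\int W_t\,d\nu_t\le2d(\mu_t)^2+\phi(M_{t-1}).$$

In both cases $W_t$ is finite on the support of $\nu_t$, so $M_t<1$. Apply Lemma 2, sum over rounds, and use $\phi(M_t)\ge0$. ∎

### B.2 Statistical tests and groups

*Proof of Theorem 2.* By inner regularity, $A$ contains a compact set $A'$ whose probability $\pi'$ is arbitrarily close to $\pi$. With independent uniform $U_i$, put

$$M_t=\Pr\big[(u_1,\dots,u_t,U_{t+1},U_{t+2},\dots)\notin A'\big].$$

By Fubini's theorem, Lemma 4(a) applies with $M_0=1-\pi'$. This gives the regret bound. Since $M_t<1$, every prefix of the PIT sequence extends to a point of $A'$. These points converge to the PIT sequence in the product topology, and $A'$ is closed. ∎

*Proof of Theorem 5.* For each group and each $n$, consider the probability that the stated bound fails when the group's missing PITs are filled in with independent uniforms. Let $M_t$ be the sum of these probabilities after round $t$. Whatever memberships Nature reveals, averaging $M_t$ over a uniform $u_t$ gives $M_{t-1}$. By DKW,

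$$M_0\le N\sum_{n\ge1}\frac1{2Nn(n+1)}=\frac12 .$$

A violated bound would contribute $1$ to $M_t$. Lemma 4(a) prevents this with regret at most $\frac12\ln2+\eta$, which is below $0.35$ for small $\eta$. ∎

### B.3 A helper lemma

**Lemma 6.** If $S$ is a uniformly random $m$-element subset of a finite set $\Pi\subset[0,1]$, then $\mathbb E\|\nu_S-\nu_\Pi\|_\infty^2\le1/m$.

*Proof.* We compare with sampling with replacement, as in [26]. Let $\hat\mu$ be the empirical law of $m$ independent draws from $\Pi$. Integrating DKW gives $\mathbb E\|\hat\mu-\nu_\Pi\|_\infty^2\le1/m$. Enlarge the set of drawn points uniformly at random to a set $S$ of size $m$. By symmetry, $S$ is uniform and $\mathbb E[\hat\mu\mid S]=\nu_S$. Apply Jensen's inequality. ∎

The grid $\Pi_N=\{(2i-1)/(2N):1\le i\le N\}$ has discrepancy $1/2$. Its random $m$-element subsets therefore satisfy

$$\mathbb E\,d(\nu_S)^2\le\Big(\frac1{\sqrt m}+\frac1{2N}\Big)^2\le\frac9{4m}. \tag{4}$$

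We will also use that discrepancy obeys the triangle inequality under adding or removing a multiset. It is continuous in the points, so the backtests in Theorems 3 and 4 are closed.

### B.4 Coverage at a fixed horizon

*Proof of Theorem 3.* **Exact coverage.** Let $Q$ be the law of a uniformly random ordering of $\Pi_T$. When $m$ points remain, the next one is uniform on a uniformly random $m$-element subset. By (4),

$$c(Q)\le\sum_{m=1}^T\Big(\frac1m+\frac1{T\sqrt m}+\frac1{4T^2}\Big)\le\ln T+4 .$$

Theorem 1(a) proves the first claim. It also gives the general upper bound when $D<4$.

**Larger tolerances.** For $D\ge4$, put $n=\lfloor D^2/16\rfloor\ge D^2/32$ and $\lambda=\ln(1+T/n)$. We take PITs from $\Pi_{T+n}$ without repetition. Let $S_t$ be the set of unused points after round $t$, and put $\mu_t=\nu_{S_{t-1}}$. Define

$$M_t=\mathbb E\Big[\frac1{9\lambda}\sum_{s=1}^Td(\mu_s)^2+\frac{\operatorname{disc}(S_T)^2}{9n}\ \Big|\ u_{1:t}\Big],$$

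where future points are drawn uniformly without replacement. By (4), each of the two terms has mean at most $1/4$, so $M_0\le1/2$.

Lemma 4(b) ensures $M_T<1$. Hence $\operatorname{disc}(u_{1:T})\le\frac12+3\sqrt n\le D$, and $\mathrm{Reg}_T\le\ln2+18\lambda=O(\ln(T/D^2))$.

**Lower bound.** Let $Q$ be finitely supported in the backtest. Under $Q$, put

$$Z_t=\sum_{s\le t}\big(\mathbb I\{u_s\le\tfrac12\}-\tfrac12\big),\qquad \delta_t=\mathbb E[Z_t-Z_{t-1}\mid u_{1:t-1}].$$

Then $|Z_T|\le D$ and $|\delta_t|\le d(Q_t)$. Also,

$$\mathbb E[Z_t^2\mid u_{1:t-1}]=Z_{t-1}^2+2Z_{t-1}\delta_t+\tfrac14 . \tag{5}$$

Let $n_t=T-t+4D^2\ge1$. By (5) and completing the square,

$$\mathbb E\Big[\frac{Z_t^2}{n_t}\,\Big|\,u_{1:t-1}\Big]-\frac{Z_{t-1}^2}{n_{t-1}}
=\frac{Z_{t-1}^2}{n_t(n_t+1)}+\frac{2Z_{t-1}\delta_t}{n_t}+\frac1{4n_t}\ \ge\ \frac1{4n_t}-2\delta_t^2 .$$

Sum over $t$ and use $Z_T^2/n_T\le1/4$. This gives

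$$c(Q)\ge\frac18\Big[\ln\Big(1+\frac T{4D^2}\Big)-1\Big].$$

For $T/D^2\ge16$ this is $\Omega(\ln(T/D^2))$. Apply Theorem 1. ∎

### B.5 Coverage on every window

*Proof of Theorem 4.* **Lower bound.** Define $Z_t$ and $\delta_t$ as above. Now $|Z_t|\le D$ for every $t$. Summing (5) and applying Cauchy–Schwarz gives

$$D^2\ge T/4-2D\sqrt{T\,c(Q)} .$$

Since $D^2\le T/16$, we get $c(Q)\ge9T/(1024D^2)$. Apply Theorem 1.

**Upper bound.** The hypotheses imply $D\ge32$. Let $m$ be the largest power of two with $m\le D^2/1024$.

We take levels from the van der Corput sequence, whose term with index $i\ge0$ is obtained by reflecting the binary digits of $i$ about the binary point. Its terms are distinct. An aligned block, with indices $r2^j,\dots,(r+1)2^j-1$, has one point in each dyadic interval of length $2^{-j}$. Its discrepancy is therefore at most $1$.

Divide time into epochs of $m$ rounds. Each epoch begins with a pool $\Pi$ of $2m$ levels, uses $m$ of them, and ends by adding the next aligned block of length $m$. The first pool consists of the first two blocks. We maintain the invariant $\operatorname{disc}(\Pi)\le5\sqrt m$, which holds initially.

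Within an epoch, let $S\subseteq\Pi$ be the unused levels. Use $\mu_t=\nu_S$ and the score

$$M(S)=\frac m2\,\mathbb E\|\nu_{S'}-\nu_\Pi\|_\infty^2,$$

where $S'$ is a uniformly random $m$-element subset of $S$. This score is a martingale under uniform removal of points. It starts at $M(\Pi)\le1/2$ by Lemma 6, so Lemma 4(b) keeps it below $1$. Jensen's inequality then gives $\|\nu_S-\nu_\Pi\|_\infty\le\sqrt{2/m}$. Therefore

$$d(\nu_S)\le\frac{5}{2\sqrt m}+\sqrt{\frac2m}\le\frac4{\sqrt m}$$

throughout the epoch.

The $m$ leftover levels have discrepancy at most $4\sqrt m$, so adding a block restores the invariant. The regret in the epoch is at most $\ln2+32<33$. The total regret is thus at most $33\lceil T/m\rceil=O(T/D^2)$.

At any time, the used levels together with $S$ form a prefix of the van der Corput sequence of length at most $3T$. This prefix splits into at most $\log_2(6T)$ aligned blocks. Hence

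$$\operatorname{disc}(u_{1:t})\le\log_2(6T)+8\sqrt m\le D/2 .$$

Every window is a difference of two prefixes, so its discrepancy is at most $D$. ∎

## Appendix C. Implementation

### C.1 Running time

If $F_t$ is a step function, each line in Algorithm 1 is found by minimizing an explicit convex piecewise linear function of one variable.

The plans for Theorems 3 and 4 have $O(T)$ levels. Their charges require polynomially many expectations of the form $\mathbb E\|\nu_{S'}-\mu\|_\infty^2$. Here $S'$ is a random $m$-element subset of a known set $S$, and $\mu$ is uniform or a known empirical law. If $S'$ has elements $s_1<\dots<s_m$, then

$$\|\nu_{S'}-\mu\|_\infty=\max_j\max\Big\{\frac jm-\mu([0,s_j]),\ \mu([0,s_j))-\frac{j-1}m\Big\}.$$

This takes at most $2m|S|$ values. Bounding it by a given value constrains each pair $(j,s_j)$ separately, so a dynamic program over these pairs counts the admissible subsets. The expectations can therefore be computed exactly with polynomially many operations.

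### C.2 Continuous forecasts

Suppose Nature chooses $y_t$ without seeing the current forecast or its random bits. Fix $\gamma\in(0,1/4]$. In round $t$, let $G_t$ use $k$ levels, and put $\sigma=\gamma2^{-t}$ and $\tau=\sigma^2/(2k)$.

Draw $\xi$ uniformly from $[\sigma,2\sigma]$ and set $\theta(z)=(1-3\sigma)z+\xi$. Let $\bar G_t$ be the CDF obtained by adding independent uniform noise on $[-\tau,\tau]$ to a draw from $G_t$. Announce the continuous CDF $\bar G_t\circ\theta$, which is supported within $O(\sigma)$ of $[0,1]$. Give Algorithm 1 the outcome $\theta(y_t)\in(\sigma,1-\sigma)$.

The announced PIT equals the internal PIT $G_t(\theta(y_t))$ unless $\theta(y_t)$ is within $\tau$ of an interior jump of $G_t$. That event has probability at most $2k\tau/\sigma=\sigma$. So the two PIT sequences agree in all rounds with probability at least $1-\gamma$.

The announced CDF is within $O(\sigma)$ of $G_t$ in $L^1(\mathbb R)$, and $|\theta(y_t)-y_t|\le2\sigma$. The CRPS is $2$-Lipschitz in the CDF for this norm and $1$-Lipschitz in the outcome, whether it is integrated over $[0,1]$ or over $\mathbb R$. The total additional regret is therefore $O(\gamma)$.
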